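# One Tree for All Near-Minimum Cuts, and an Approximation Scheme for Higher-Order Co-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that near-minimum cuts can be represented by a single tree, with a loss independent of the number of vertices. Every connected weighted graph has a tree that underestimates no cut, and overestimates a cut of weight $\alpha$ times the minimum by a factor of only $\alpha^{o(1)}$. One tree works for all $\alpha$, and a factor $\Omega(\log\alpha)$ is unavoidable. For a given $\alpha$, a tree with factor $\alpha^{O(1)}$ can be computed in polynomial time. We use it to give a deterministic approximation scheme for co-clustering a tensor, formulated as finding the most balanced near-minimum $k$-way cut of a hypergraph. The exponent of the input size in the running time is an absolute constant.

## 1 Introduction

Co-clustering groups the indices of all modes of a tensor at once. Hatano et al. (2017) regard a nonnegative order-$m$ tensor as a hypergraph of rank $m$ on $n$ vertices, and look for a $k$-partition $\mathcal U=\{U_1,\dots,U_k\}$ that solves

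$$\text{minimize } f_{\rm equal}(\mathcal U)=\sum_i|U_i|^2\quad\text{subject to } f_{\rm cut}(\mathcal U)\le\theta. \tag{1}$$

Here $f_{\rm cut}$ is the weight of the hyperedges that are cut, and $\theta$ is at most $\alpha$ times its minimum value $\lambda_k$. They sample candidates by random contraction. Their guarantee calls for order $n^{m(k-1)}$ trials, although they expect much less work to suffice in practice.

Better counting of the candidates cannot make this exponent constant, because even a cycle has $n^{\Omega(\alpha k)}$ of them. What is needed is a structure on which one can optimize over all near-minimum cuts without listing them. For graph cuts, the cactus is such a structure when $\alpha=1$, and the polygon representation is one when $\alpha<6/5$. We give an approximate structure for every $\alpha$.

Place the vertices of a graph at the leaves of a tree, and give each tree edge the weight of the graph cut that it defines. The *distortion* of a cut is the cost of separating its two sides in the tree, divided by its weight in the graph. Our contributions are the following.

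1. Every connected weighted graph has one tree in which, for all $\alpha\ge3$, every cut of weight at most $\alpha$ times the minimum has distortion
$$\exp\big(O(\sqrt{\log\alpha\,\log\log\alpha})\big)$$
(Theorem 2). Distortion $\Omega(\log\alpha)$ is necessary.
2. For a given $\alpha$, a tree with distortion $O(\alpha^{10})$ on these cuts can be computed in deterministic polynomial time (Theorem 1).
3. Problem (1) can be solved within a factor $1+\epsilon$, in both the objective and the constraint, in deterministic time $F(\alpha,k,m,\epsilon)N^{O(1)}$, where $N$ is the input size (Theorem 3 and Corollary 1). The modes of the tensor can also be balanced separately.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 constructs the tree for a given $\alpha$, and Section 5 constructs the tree for all $\alpha$. Section 6 gives the co-clustering algorithm.

## 2 Related work

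The cactus is due to Dinitz, Karzanov, and Lomonosov (1976), and the polygon representation to Benczúr (1995). The result closest to ours is by Klein, Olver, and Yeoh (2026). For $\alpha$ slightly above 1, they use polygons to find a laminar family such that every near-minimum cut is covered by a constant number of its cuts. The strong thin tree theorem (OpenAI 2026) gives a spanning tree with few edges in every near-minimum cut. It does not bound the weights of the cuts defined by the tree edges, and we do not use it.

Trees that approximate all cuts were introduced by Räcke (2002). Räcke and Shah (2014) showed that distortion $O(\log n\log\log n)$ is attainable; see arXiv:2612.47002 for recent work on tight worst-case bounds. These guarantees are better than ours for large $\alpha$, but they grow with $n$ even for minimum cuts. We know of no earlier bound that depends only on $\alpha$ and holds for all $\alpha$.

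Hypergraph $k$-way cut is solvable in time $n^{O(k)}N^{O(1)}$ (Chandrasekaran, Xu, and Yu 2018). A graph has $O(n^{\lfloor\alpha k\rfloor})$ $k$-way cuts within a factor $\alpha$ of the minimum (Gupta et al. 2022; Cong and Xu 2026). Lokshtanov, Saurabh, and Surianarayanan (2020) gave a randomized $(1+\epsilon)$-approximation for graph $k$-way cut in time $(k/\epsilon)^{O(k)}N^{O(1)}$. Their dependence on $k$ is much better than ours, but their theorem covers neither hypergraphs nor balance. Minimum bisection is fixed-parameter tractable in the number of cut edges (Cygan et al. 2014), which can be arbitrarily large when $\alpha$ is constant.

We borrow several ideas. Lemma 3 is a variant of the unbreakable decompositions in the last two papers. Reducing to path-like pieces and then inducting on their width follows Bojańczyk and Pilipczuk (2016). Strong components come from Benczúr and Karger (2015), and linked sets from Räcke (2002). Lemma 8 adapts the extremal argument of Komlós and Szemerédi (1996) and averages contractions as in Moitra (2009). The buckets of Section 6 resemble smooth histograms (Braverman and Ostrovsky 2007).

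## 3 Preliminary

Let $G$ be a graph on a set $V$ of $n$ vertices with nonnegative edge weights $w$. We write $w(A,B)$ for the weight between disjoint sets $A$ and $B$, and $d(A)=w(A,V\setminus A)$. The *volume* of $A$ is $\sum_{v\in A}d(v)$.

A cut $S$ is identified with a coloring $x\colon V\to\{0,1\}$. A set is *split* if it contains both colors. The weight of the bichromatic edges inside a set $U$ is denoted by $\mathrm{cut}_x(U)$.

A *tree for $G$* is a tree $T$ whose leaves are the vertices of $G$. Any other leaves that arise in a construction are pruned. The *load* of a tree edge is $d(A)$, where $A$ is the set of vertices on one side of it. Under a coloring of the nodes of $T$, an edge is *changed* if its ends have different colors. Let $\mathrm{cap}_T(S)$ be the minimum total load of the changed edges over all colorings that extend $S$.

We have $\mathrm{cap}_T(S)\ge d(S)$, since the tree path of every cut edge contains a changed edge. The distortion of $S$ is $\mathrm{cap}_T(S)/d(S)$.

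Until Section 6, we scale the weights so that **every cut has weight at least 1**.

Consider a partition of a set $A$ into nonempty sets $A_1,A_2$. We use the notation
$$c=w(A_1,A_2),\qquad o_i=w(A_i,V\setminus A),\qquad o_1\le o_2 .$$
Then $d(A_i)=o_i+c\ge1$. We call $A$ *$\gamma$-connected* if $c\ge\gamma$ for all such partitions, *strong* if it is $1/4$-connected, and *linked* if $c\ge o_1/3$ for all such partitions. A linked set is strong, because $o_1+c\ge1$. The maximal strong subsets of a set are its *strong components*.

**Lemma 1.** *Let $U\ne\emptyset$ and $D\ge\max\{1,d(U)\}$.*

*(i) The strong components partition $U$ and can be found in polynomial time. There are at most $2D$ of them, each has $d\le D$, and the weight between them is at most $D/2$.*

*(ii) $U$ can be partitioned into at most $D^2$ linked sets, each with $d\le D$.*

*Proof.* The case $U=V$ is trivial.

(i) Repeatedly divide a part along a partition with $c<1/4$. No strong set is ever divided, so this ends with the strong components. At each step $d(A_1)+d(A_2)<d(A)+1/2$, and hence $d(A_i)<d(A)$. With $j$ final parts we have $j\le D+(j-1)/2$, and the weight between them is at most $(j-1)/4$.

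(ii) Repeatedly divide along a partition with $c<o_1/3$. Then $c(o_1+o_2)+c^2\le o_1o_2$, so $d(A_1)^2+d(A_2)^2\le d(A)^2$. Thus the sum of $d^2$ over the parts stays at most $D^2$. □

**Lemma 2** (after Karger 2000). *One can compute in polynomial time a list of linear orders of $V$ with the following property. If $s\ge1$ and $d(S)\le s$, then in one of the orders each color class is a union of at most $3s$ intervals.*

*Proof.* By the Nash-Williams–Tutte theorem, $G$ has a fractional packing of spanning trees of total weight at least $1/2$. A maximum packing can be found in polynomial time (Gabow and Manu 1998). Some tree in it has at most $2s$ edges in the cut, so the color changes at most $4s$ times along its preorder. □

## 4 A tree for cuts of bounded weight

Fix $s\ge1$ and put $\eta=1/(128s)$. We construct a tree for the cuts of weight at most $s$. The construction is a recursion of unbounded depth, and the main task is to prevent a cut from paying at every level.

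### Algorithm

Let $C$ be strong with $d(C)\le4s$. A nonempty set $Y\subsetneq C$ is *detachable* if $w(Y,C\setminus Y)\le3s$ and $C\setminus Y$ is $\eta$-connected.

**Lemma 3.** *Let $Y$ be $C$ or a detachable set. In time polynomial in the input size and $s$, one can find a family $\mathcal X(Y)$ of disjoint detachable proper subsets of $Y$ with the following property. For every cut of weight at most $s$, one of the two color classes of $Y$ is covered by at most $51s^2$ members.*

*Proof.* Define a probability distribution $\pi$ on $Y$. If $Y=C$, it is concentrated at an arbitrary vertex $r$. Otherwise $\pi(v)=w(v,C\setminus Y)/w(Y,C\setminus Y)$, where the denominator lies in $[1/4,3s]$.

Put $i(X)=w(X,Y\setminus X)$, and call $X\subseteq Y$ *admissible* if
$$\pi(X)+\frac{i(X)}{4s}\le\frac34 .$$
An admissible set differs from $Y$ and satisfies $w(X,C\setminus X)\le3s\pi(X)+i(X)\le3s$. One minimum cut computation finds an admissible superset of a given set, if there is one.

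We maintain a family of disjoint nonempty admissible sets, with potential $\Phi=\sum_X i(X)\le3sn$. To *insert* an admissible set $M$, compute for each member $X$ that meets it
$$a_X=w(X\cap M,X\setminus M),\qquad b_X=w(X\cap M,Y\setminus X).$$
If $b_X\ge a_X$, replace $X$ by $X\setminus M$, which has $i(X\setminus M)=i(X)-b_X+a_X$. Otherwise keep $X$. Then add the set $M'$ obtained from $M$ by removing all kept members, and discard empty sets. We have
$$i(M')\le i(M)+\sum_{X\text{ kept}}(b_X-a_X)\le i(M).$$
So all members remain admissible, their union gains $M$, and $\Phi$ changes by at most
$$i(M)-\sum_X\max\{0,b_X-a_X\}. \tag{2}$$

First insert, for each vertex, an admissible set containing it, if one exists. From then on the family covers every admissible set. Next apply the following two rules as long as possible.

*Rule A.* Suppose that $I$ is an interval of an order from Lemma 2, that $I\cap Y$ meets more than $17s$ members, and that $I\cap Y$ has an admissible superset $M$. Insert $M$.

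Each member meeting $M$ satisfies $a_X+b_X+w(X\cap M,V\setminus Y)\ge1$. Also $\sum a_X\le i(M)\le3s$ and $d(Y)\le7s$. Hence $\sum(b_X-a_X)>17s-6s-7s$, and (2) is less than $-s$.

*Rule B.* Suppose that, for a member $X$, the set $C\setminus X$ has a partition $(Z,Z')$ with $w(Z,Z')<\eta$. Name the sides so that $Z'$ contains the $\eta$-connected set $C\setminus Y$, or contains $r$ if $Y=C$. Insert $M=X\cup Z\subseteq Y$.

Since $C$ is strong, $w(Z,X)>1/4-\eta$, and so $i(M)\le i(X)-1/8$. Also $\pi(Z)\le4\eta=1/(32s)$. Thus $M$ is admissible. Since $a_X=0$ and $b_X=i(X)$, (2) is at most $-1/8$.

The process stops after $O(sn)$ steps, and then all members are detachable. Given a cut of weight at most $s$, let $M$ be a color class of $Y$ with $\pi(M)\le1/2$. It is admissible, and hence covered. It is a union of at most $3s$ sets $I\cap Y$, each of which meets at most $17s$ members by Rule A. □

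The second subroutine handles path-like pieces. The *width* of an ordered partition of a set is the largest weight between a prefix of the parts and the remaining parts.

**Lemma 4.** *Let $\omega\ge1$. Let $C$ be strong with $d(C)\le\omega$, and suppose it has an ordered partition of width at most $\omega$ into strong sets, called bags. In polynomial time one can build a rooted tree whose leaves are the bags, such that:*

*(i) the union of the bags below any node has $d\le4\omega$;*

*(ii) every coloring $y$ of the bags extends to the tree with $O(\omega^2)\,\mathrm{cut}_y(C)$ changed edges.*

*Proof.* A *segment* is a strong component of a union of consecutive bags. Such a union has $d\le3\omega$, so it has at most $6\omega$ strong components, each with $d\le3\omega$. A segment $K$ is itself a union of bags. Let $\mathrm{wd}(K)$ be its width in the inherited order.

Bags that are consecutive within $K$ form a set $K\cap I$, where $I$ is a subinterval of the interval defining $K$. Each strong component of $I$ lies inside $K$ or is disjoint from it. Hence the strong components of $K\cap I$ are again segments, and there are at most $6\omega$ of them.

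We build a tree for a segment $K$ recursively, starting from $C$. A single bag is a leaf. Otherwise $\mathrm{wd}(K)\ge1/4$, and we scan the bags of $K$ to form blocks $J_1,\dots,J_r$. A block is closed as soon as it has a strong component $A$ with $\mathrm{wd}(A)>\mathrm{wd}(K)-1/16$. The last block may end without being closed.

Create a path $z_1,\dots,z_r$ rooted at $z_1$. Below $z_j$, attach the last bag of $J_j$ and the trees of the strong components of the rest of $J_j$. These components have width at most $\mathrm{wd}(K)-1/16$, so the recursion has depth at most $16\omega$. Every node has degree $O(\omega)$. The bags below $z_j$ form a suffix of $K$, which gives (i).

For (ii), take blocks with indices out of range to be empty. Call $z_j$ *good* if
$$\mathrm{cut}_y(J_{j-1}\cup J_j\cup J_{j+1}\cup J_{j+2})<1/8 .$$
We claim that $J_j\cup J_{j+1}$ is then monochromatic.

For $l<r$, let $A_l$ be the component that closed $J_l$, and let $p_l$ be a position inside $J_l$ at which $A_l$ attains its width. The edges of $K$ that cross $p_l$ and do not lie inside $A_l$ weigh less than $1/16$.

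If $j>1$, the strong set $A_{j-1}$ is monochromatic; give its color to all of $K$ before $p_{j-1}$. If $j+2<r$, likewise give the color of $A_{j+2}$ to all of $K$ after $p_{j+2}$. The bichromatic edges of $K$ now weigh less than $1/8+1/16+1/16$. As $K$ is strong, the new coloring is constant. It agrees with $y$ on $J_j\cup J_{j+1}$, which proves the claim.

Give each good $z_j$ the color of $J_j$, and color the other path nodes arbitrarily. Every changed edge then has an end that is a path node and is not good. A segment $K$ has at most $32\,\mathrm{cut}_y(K)$ such nodes, and the segments at one depth are disjoint. Multiplying by the depth and the degree gives (ii). □

---

**Algorithm 1** Tree of a cluster

**Input:** a strong set $C$ with $d(C)\le4s$, called a *cluster* (initially $V$)

1. Call $X\subseteq C$ *heavy* if $w(X,V\setminus C)>1/8$, and *light* otherwise. Start with a queue containing $C$.
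2. While the queue is nonempty, remove a set $Y$, compute $\mathcal X(Y)$, and put its heavy members in the queue. The *ring* of $Y$ is $Y$ minus these heavy members. The vertices of $Y$ in no member are *free*.
3. Partition each light member by Lemma 1. The parts are the *subclusters* of $C$.
4. List the rings in order of creation, and replace each by its strong components. These are the *bags* of $C$.
5. Create a node for $C$, and attach below it the tree of Lemma 4 for these bags.
6. Give each bag, as children, the free vertices and subclusters that it contains. Recurse on the subclusters.

---

Step 3 may use either part of Lemma 1. We use (i) for the polynomial-time construction and (ii) in Section 5. A light member has $d\le3s+1/8\le4s$. In both cases it therefore yields at most $16s^2$ subclusters, each strong and with $d\le4s$. A subcluster is a proper subset of $C$ and lies in one bag.

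We check that Lemma 4 applies. After the first iteration, the queue always holds at most $32s$ disjoint heavy detachable sets, so the rings have width at most $96s^2$. Each ring, and hence each bag, has $d\le196s^2$. The edges between the bags of one ring weigh at most $98s^2$. Thus the bags have width at most $\omega=290s^2$.

### Distortion of Algorithm 1

**Lemma 5.** *For every bag and every cut of weight at most $s$, one of the two colors occurs only in children of total load $O(s^5)$.*

*Proof.* Let the bag lie in the ring of $Y$, and take the color given by Lemma 3. No free vertex of $Y$ has this color. It occurs in at most $51s^2\cdot16s^2$ subclusters of the bag, each of load at most $4s$. □

**Lemma 6.** *Let $x$ be a cut of any weight $\sigma$. One can give each cluster the color of one of its vertices so that the following hold, where a bag is called mixed if its children have both colors.*

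*(i) There are $O(s^2\sigma)$ mixed bags.*

*(ii) Color the mixed bags arbitrarily, and every other bag like its children. This extends to the whole tree so that the changed edges, apart from those between mixed bags and their children, have total load $O(s^{10}\sigma)$.*

*Proof.* The split clusters form a tree under inclusion. Its leaves are disjoint strong sets, so there are at most $4\sigma$ of them. Let
$$\rho(C)=\mathrm{cut}_x(C)-\sum_{C'\text{ subcluster of }C}\mathrm{cut}_x(C'),$$
so that $\sum_C\rho(C)=\sigma$.

Call $C$ *quiet* if $\rho(C)<\eta$ and it has exactly one split subcluster, denoted by $C'$. At most $8\sigma+\sigma/\eta$ split clusters are not quiet. Call $C$ *passive* if $C$, $C'$ and $C''$ are all quiet. The other split clusters are *active*, and there are $O(s\sigma)$ of them.

Let $C$ be passive. Let $X$ be the light set containing $C'''$ that was produced when $C''$ was processed. We claim that
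$$C\setminus X\text{ is monochromatic.} \tag{3}$$
The set $C''\setminus X$ is $\eta$-connected, and its bichromatic edges weigh at most $\rho(C'')<\eta$. So it is monochromatic. Give its color to all of $X$. Inside $C$, the bichromatic edges that avoid $X$ weigh less than $3\eta$. Those that touch $X$ must leave $C''$, so they weigh at most $1/8$. The total is less than $1/4$. Hence the new coloring is constant on $C$, which proves (3).

We color the clusters as follows.

- An unsplit cluster keeps its color.
- A passive cluster gets the color in (3).
- An active cluster $C$ gets the color whose class in $C$ sends more weight to $V\setminus C$, with ties broken arbitrarily.

Call a cluster *busy* if it is active or has an active subcluster. There are $O(s\sigma)$ busy clusters. If $C$ and $C'$ are both passive, both have the color of the nonempty set $C'\setminus C''$. Therefore, if a cluster is not busy, all its subclusters and free vertices have its color. We give this color to all nodes created for it in Step 5, at no cost.

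For a busy cluster $C$, let $y_C$ be the coloring of $C$ in which every subcluster is painted with its color. Then $\mathrm{cut}_{y_C}(C)$ is at most $\rho(C)$ plus $4s$ for each split subcluster. The total number of split subclusters of busy clusters is at most the number of busy clusters plus $4\sigma$. Hence
$$\sum_{C\text{ busy}}\mathrm{cut}_{y_C}(C)=O(s^2\sigma).$$
Each mixed bag contributes at least $1/4$ to this sum, which proves (i).

Painting the mixed bags with their colors raises the sum to $O(s^4\sigma)$. Lemma 4 then gives $O(s^8\sigma)$ changed edges, each of load $O(s^2)$. The edges directly below the nodes of busy clusters add load $O(s^2\sigma)$. □

**Theorem 1.** *Given $\alpha\ge1$ and a graph whose cuts all weigh at least $\lambda>0$, one can compute a tree in which every cut of weight at most $\alpha\lambda$ has distortion $O(\alpha^{10})$. The algorithm is deterministic and runs in time polynomial in the input size and $\alpha$.*

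*Proof.* Scale so that $\lambda=1$, and run Algorithm 1 with $s=\alpha$. The clusters form a laminar family, as do the sets queued within one cluster, so the running time is polynomial. In Lemma 6, give each mixed bag the color opposite to that in Lemma 5. The changed edges from mixed bags to their children then have total load $O(s^2\sigma\cdot s^5)$. □

## 5 One tree for all cuts

Lemma 6 holds for cuts of any weight. Only the edges from a bag to its children can be too expensive for a heavy cut, so we replace them recursively.

The *torso* $G_B$ of a bag $B$ is obtained from $G$ by contracting each child of $B$, and also $V\setminus B$ if it is nonempty. A tree for $G_B$ can be substituted for the edges from $B$ to its children, with the node $B$ playing the leaf $V\setminus B$. Its loads in $G$ are the same as in $G_B$.

### Passing a cut to the torsos

In this section, Step 3 of Algorithm 1 uses linked subclusters. In the coloring of Lemma 6, let $S_B$ be the union of the children of $B$ with color 1. The next lemma shows that, apart from cuts of weight $O(s^2)$, passing to the torsos loses only a constant factor.

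**Lemma 7.** *The sum of $d(S_B)$ over the bags with $d(S_B)>400s^2$ is at most $16\sigma$.*

*Proof.* For a cluster $C$, let $\mu(C)$ be the weight sent to $V\setminus C$ by the vertices of $C$ whose color differs from that of $C$. Then
$$\mu(C)\le\min\{4s,\ 3\,\mathrm{cut}_x(C)\}.$$
For an active cluster, the second bound holds because $C$ is linked. For a passive cluster, (3) gives $\mu(C)\le1/8$.

Let $\rho_B$ be the weight of the $x$-bichromatic edges between different children of $B$. Then $\sum_B\rho_B\le\sigma$, and
$$d(S_B)\le196s^2+\rho_B+\sum_{\text{subclusters }C'\text{ that are children of }B}\mu(C').$$

Call a cluster $C$ *rich* if $\mathrm{cut}_x(C)\ge s$. A bag of a cluster that is not rich has $d(S_B)\le196s^2+3s$, so consider only bags of rich clusters. Their non-rich subclusters are pairwise disjoint and contribute at most $3\sigma$ in total.

There are at most $\sigma/s$ minimal rich clusters. So if we disregard one rich child of each bag that has one, at most $\sigma/s$ rich children remain. They contribute at most $4\sigma$. Hence
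$$\sum_B\max\{0,\ d(S_B)-200s^2\}\le8\sigma,$$
and the lemma follows. □

### Raising the minimum cut

By Lemma 5, every cut of a torso of weight at most $s$ has a side of volume $O(s^5)$. We now eliminate these cuts. Put $\beta(\sigma)=\ln^4(2+\sigma)$.

**Lemma 8.** *Let $H$ have at least two vertices and minimum cut at least 1. Suppose that every cut of weight at most $s$ has a side of volume at most $Q$. Then there is a graph $H'$, with at most half as many vertices and no cut lighter than $s$, with the following property. Every tree $T'$ for $H'$ yields a tree $T$ for $H$ such that, for each cut $S$ of $H$ of weight $\sigma$, some $S'\subseteq V(H')$ satisfies*
$$d_{H'}(S')=O(\beta(\sigma)\sigma),\qquad \mathrm{cap}_T(S)\le4\,\mathrm{cap}_{T'}(S')+O\big((Q+\beta(\sigma))\sigma\big).$$

*Proof.* Define $\Psi(0)=0$ and $\Psi'(u)=2-1/\ln(e+u)$. Then $u\le\Psi(u)\le2u$, and $\Psi''$ is positive and decreasing. In the notation of Section 3,
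$$\Psi(d(A_1))+\Psi(d(A_2))\ge\Psi(d(A))\ \Longrightarrow\ c=\Omega(1)\text{ and }o_1=O(c\ln^2(2+c)). \tag{4}$$
Indeed, the hypothesis gives
$$4c\ge\Psi(o_1+o_2)-\Psi(o_1)-\Psi(o_2)\ge o_1^2\,\Psi''(2o_1)=\frac{o_1^2}{(e+2o_1)\ln^2(e+2o_1)}.$$
This implies (4) when $o_1>1/2$. Otherwise $c\ge1/2\ge o_1$.

*Groups.* Partition $V(H)$ into groups, each a singleton or of volume at most $Q$, so that $\sum\Psi(d(X))$ over the groups $X$ is minimum. Then (4) applies to every partition of a group in two. Let $H_1$ be $H$ with the groups contracted.

In each group split by $S$, recolor the side $A_1$. By (4), there are $O(\sigma)$ such groups, and the resulting coloring $S_1$ of $H_1$ has weight $O(\sigma\ln^2(2+\sigma))$. If $H_1$ is a single vertex, take $H'=H_1$ and let $T$ be a star. Assume otherwise.

*Centers.* Call $A\subseteq V(H_1)$ *sparse* if $\sum_{v\in A}\Psi(d(v))>\Psi(d(A))$. The whole vertex set is sparse. A sparse set has at least two vertices. Its volume in $H$ exceeds $Q$, since otherwise merging its groups would improve the partition.

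Choose a maximal family of disjoint inclusion-minimal sparse sets, and call them *centers*. The set $R$ of remaining vertices contains no sparse set.

If $S_1$ splits a center $A$, neither side is sparse. So (4) applies, and $A_1$ has volume at most $2(o_1+c)$ in $H_1$. Recolor these sides $A_1$ to obtain $S_2$. The recolored volume and $d(S_2)$ are both $O(\beta(\sigma)\sigma)$. Let $S'$ be the set of centers of color 1.

*The graph $H'$.* Every $A\subseteq R$ has volume at most $2d(A)$ in $H_1$. By the max-flow min-cut theorem, there is a flow of congestion at most 2 in which each $v\in R$ sends $d(v)$ units to the centers. Let $\pi_v$ be the distribution of the centers at which these units arrive. If $v$ lies in a center, let $\pi_v$ be concentrated on that center.

Map each $v$ independently to a center drawn from $\pi_v$, and let $H'$ be the expected image of $H_1$. Its vertices are the centers. Each cut of $H'$ is an average of cuts of $H$ with volume more than $Q$ on both sides, so its weight exceeds $s$.

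Let $q_v$ be the probability that the image of $v$ has a color different from that of $v$ in $S_1$. Put $\mathcal E=\sum_vd(v)q_v$. The vertices in centers contribute the recolored volume to $\mathcal E$. The vertices of $R$ contribute at most $2d(S_2)$, because the flow paths concerned cross $S_2$. Hence
$$\mathcal E=O(\beta(\sigma)\sigma),\qquad d_{H'}(S')\le d(S_1)+\mathcal E=O(\beta(\sigma)\sigma).$$

*The tree $T$.* For each $v\in V(H_1)$, choose a node $z_v$ of $T'$ such that every component of $T'-z_v$ has $\pi_v$-mass at most $1/2$. Attach $v$ to $z_v$, and attach the members of the group $v$ to $v$ as leaves.

For an edge $g$ of $T'$, let $p_v(g)\le1/2$ be the $\pi_v$-mass on the side of $g$ not containing $z_v$. The edge $g$ separates the images of distinct $u,v$ with probability at least $\max\{p_u(g),p_v(g)\}$. This probability is at least $1/2$ if $g$ separates $z_u$ from $z_v$. Summing over the edges of $H_1$ shows that the load of $g$ in $T$ and the sum $\sum_vd(v)p_v(g)$ are each at most twice the load of $g$ in $T'$.

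Color $T'$ optimally for $S'$, the nodes $v$ by $S_1$, and the leaves by $S$. The edges of $T'$ cost at most $2\,\mathrm{cap}_{T'}(S')$. If $vz_v$ is changed, then every center differs in color from $v$ or from $z_v$, so
$$1\le q_v+\sum_{g\text{ changed in }T'}p_v(g).$$
Hence the edges $vz_v$ cost at most $\mathcal E+2\,\mathrm{cap}_{T'}(S')$. The leaf edges cost $O(Q\sigma)$. □

### Distortion of the recursive tree

**Theorem 2.** *Every weighted graph with minimum cut $\lambda>0$ has a tree $T$ such that, for all $\alpha\ge3$ and all cuts $S$ with $d(S)\le\alpha\lambda$,*
$$d(S)\le\mathrm{cap}_T(S)\le \exp\big(O(\sqrt{\log\alpha\,\log\log\alpha})\big)\,d(S).$$

*Proof.* Let $s_j=(j!)^6$ for $j\ge j_0$, where $j_0$ is a large constant. For a graph $G$ with minimum cut at least 1, define $T_j(G)$ as follows.

1. Run Algorithm 1 with $s=s_j$ and linked subclusters.
2. For each bag $B$, apply Lemma 8 to $G_B$ with $Q=O(s^5)$.
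3. Divide the weights of the resulting $H'$ by $s$, and take $T'=T_{j+1}(H')$.
4. Substitute the resulting tree $T_B$ at $B$.

The recursion ends at single vertices, because the number of vertices at least halves.

Let $D_j(\sigma)$ be the supremum, over all $G$, of the distortion in $T_j(G)$ of cuts of weight at most $\sigma$. Set $D_j(\sigma)=0$ for $\sigma<1$. Giving all inner nodes of $T_B$ the color of $B$ shows, as in Theorem 1, that
$$D_j(s_j)=O(s_j^{10}). \tag{5}$$

Now take a cut of any weight $\sigma$, and use Lemma 6 with color 0 on the mixed bags. Color $T_B$ optimally for $S_B$ if $B$ is mixed, and with one color otherwise. By Lemma 8, a mixed bag with $\sigma_B=d(S_B)$ costs
$$O(\sigma_B)\Big(s^5+\beta(\sigma_B)\big[1+D_{j+1}\big(O(\beta(\sigma_B)\sigma_B/s)\big)\big]\Big).$$

If $\sigma_B\le400s^2$, the argument of $D_{j+1}$ is $O(s\ln^4s)$. This is at most $s_{j+1}=(j+1)^6s$, since $j\ge j_0$. By (5), such a bag costs $s^{O(1)}$, and there are $O(s^2\sigma)$ of them. The other bags have $\sum\sigma_B\le16\sigma$ by Lemma 7. Thus, for an absolute constant $K$,
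$$D_j(\sigma)\le s_j^K+K\beta(\sigma)\Big[1+D_{j+1}\big(K\beta(\sigma)\sigma/s_j\big)\Big]. \tag{6}$$

By monotonicity we may assume that $\alpha$ is large. Put $L=\ln\alpha$ and $J=\lceil2\sqrt{L/\ln L}\rceil$, so that $L^{5J}\le\alpha$. Let $\sigma_{j_0}=\alpha$ and $\sigma_{j+1}=K\beta(\sigma_j)\sigma_j/s_j$. By induction, $\sigma_j\le\alpha L^{5j}\le\alpha^2$ and $K\beta(\sigma_j)\le L^5$ for $j\le J$. Moreover,
$$\sum_{j_0\le j<J}\ln s_j=(3+o(1))J^2\ln J=(6+o(1))L,$$
so $\sigma_J<1$. Iterating (6) gives
$$D_{j_0}(\alpha)\le J\,L^{5J}\big(s_J^K+L^5\big)=\exp\big(O(\sqrt{L\ln L})\big).$$
Take $T=T_{j_0}(G)$ after scaling to $\lambda=1$. This tree does not depend on $\alpha$. □

Logarithmic lower bounds for trees are known in terms of $n$. For completeness, we verify one in terms of $\alpha$.

**Proposition 1.** *For large $q$, every tree for the $q$-dimensional hypercube has distortion at least $q/40$ on some coordinate cut. These cuts have $\alpha=2^{q-1}/q$.*

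*Proof.* Let $n=2^q$, and root the tree so that every edge has $a\le n/2$ vertices below it. By the edge-isoperimetric inequality, its load is at least $a\log_2(n/a)$.

Suppose that the claim fails. Optimal colorings for the $q$ coordinate cuts assign a vector in $\{0,1\}^q$ to each node, at total cost less than $q^2n/80$. The root and the edges with $a\ge n^{0.9}$ form a subtree, which therefore carries at most $1+q^2n^{0.1}$ distinct vectors.

A Hamming ball of radius $q/4$ has at most $ne^{-q/8}\le n^{0.82}$ points. So at least $n/2$ vertices see at least $q/4$ coordinate changes on their way to this subtree. Each such change costs at least $q/10$ per vertex below it. The total is at least $q^2n/80$, a contradiction. □

## 6 Proposed co-clustering algorithm

Let the input be a weighted hypergraph of rank at most $m$ and size $N$, with $k\ge2$ and $\lambda_k>0$.

### Co-clustering as a labeling of a tree

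**Lemma 9.** *Given $\alpha\ge1$, one can compute, in time polynomial in $N$ and $\alpha$, a number $0<\tau\le m\lambda_k$, an integer $t=(\alpha km)^{O(1)}$, and a tree with leaf set $V$ such that the following holds. Every $k$-partition with $f_{\rm cut}\le\alpha\lambda_k$ extends to a labeling of the nodes by $\{1,\dots,k\}$ with at most $t$ changed edges. Each of these edges is crossed by hyperedges of total weight at most $t\tau$.*

*Proof.* Replace each hyperedge by a path on its vertices, with the same weight on every edge. This multiplies the weight of any partition by a factor between 1 and $m-1$.

Starting from $\{V\}$, perform $k-1$ divisions, each time along the lightest cut inside a current part. Let $\tau$ be the largest weight used. Then $\lambda_k\le(k-1)\tau$.

Just before the heaviest division there are fewer than $k$ parts, all $\tau$-connected. Every $k$-partition divides one of them, so $\tau\le m\lambda_k$. Connect these parts by at most $k-2$ new edges of weight $\tau$. All cuts now weigh at least $\tau$, and each part of a partition with $f_{\rm cut}\le\alpha\lambda_k$ has $d\le\alpha km\tau$.

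Apply Theorem 1 with ratio $\alpha km$. Let $F$ be the union of the sets of changed edges for the $k$ parts. Its total load is at most $t\tau$ with $t=O(k(\alpha km)^{11})$. Every load is at least $\tau$, so $|F|\le t$. Each component of the tree minus $F$ meets at most one part, which gives the labeling. Finally, the load of a tree edge is at least the weight of the hyperedges that cross it. □

Scale so that $\tau=1$. Contract the tree edges crossed by hyperedge weight more than $t$, so that vertices may now lie at any node. Root the tree, and let $T_z$ be the subtree of a node $z$. A labeling is *simple* if it has at most $t$ changed edges. We write $f(x)$ for the weight of the hyperedges cut by a labeling $x$.

### A local estimate of the cut function

A tree edge may be crossed by very many light hyperedges. We show that the labels of a bounded number of nodes carry enough information about them. Put
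$$\xi=\frac{\epsilon}{18mt^4},\qquad b=\lceil2mt/\xi\rceil+1 .$$

**Buckets.** For a set $I$ of nodes of $T_z$, let $\ell_z(I)$ be the sum, over the hyperedges $e$ crossing the edge above $z$, of $w(e)$ times the number of vertices of $e$ at $I$. Then $\ell_z(T_z)\le mt$, and $\ell_z(I)$ does not increase when $z$ is replaced by its parent.

We partition $T_z$ into preorder intervals, called *buckets*. Start with $\{z\}$ and the buckets of the children of $z$. Merge two consecutive buckets whenever their union has $\ell_z\le\xi$. In the end there are at most $b$ buckets, and each is a single node or has $\ell_z\le\xi$.

Let $R_z$ be the set of first nodes of these buckets. Then
$$z\in R_z\subseteq\{z\}\cup\bigcup_{c\text{ child of }z}R_c .$$
A simple labeling changes at most $2t$ times along the preorder. Hence there are at most $(bk)^{2t+1}$ possible restrictions of simple labelings to $R_z$.

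**Local terms.** Fix a simple labeling $x$. A child $c$ of $z$ is *live* if $T_c$ or the edge $cz$ contains a change. Let $L_z$ be the set of live children, so that $|L_z|\le t$.

Let $x[z]$ agree with $x$ on $T_z$ and equal $x(z)$ elsewhere. For $P\subseteq L_z$, let $x[z,P]$ agree with $x$ on $\bigcup_{c\in P}T_c$ and equal $x(z)$ elsewhere. Define
$$\Delta(z,P)=f(x[z,P])-\sum_{c\in P}f(x[c]).$$
Define $\tilde\Delta(z,P)$ by the same formula after giving, for each $c\in P$, every bucket of $T_c$ the label of its first node. It depends only on $x(z)$ and the restrictions $x|_{R_c}$ for $c\in P$.

Let $\Gamma_z$ be the graph on the children of $z$ in which two children are adjacent if the hyperedges meeting both their subtrees weigh more than $\xi$. Its degrees are at most $mt/\xi\le b$. Set
$$\tilde f(x)=\sum_z\ \sum_{P\text{ component of }\Gamma_z[L_z]}\tilde\Delta(z,P).$$

**Lemma 10.** *Every simple labeling $x$ satisfies $|\tilde f(x)-f(x)|\le\epsilon\lambda_k/2$.*

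*Proof.* We have $x[z,L_z]=x[z]$, and $f(x[c])=0$ if $c$ is not live. So $f(x)=\sum_z\Delta(z,L_z)$ by telescoping.

The terms of both sums at $z$ vanish if $L_z=\emptyset$, or if $L_z=\{c\}$ and $x(c)=x(z)$. At most $2t$ nodes remain. Consider one of them.

First replace $\Delta(z,L_z)$ by the sum of $\Delta(z,P)$ over the components $P$. This affects only hyperedges that meet subtrees from two different components. They weigh at most $t^2\xi/2$, so the error is at most $t^3\xi/2$.

Next round the labels in the subtrees $T_c$, one child at a time. A hyperedge inside $T_c$ contributes zero to $\Delta(z,P)$ both before and after the rounding. So only hyperedges that cross $cz$ and meet a bucket with nonconstant labels matter. There are at most $2t$ such buckets, none of them a single node, so these hyperedges weigh at most $2t\xi$. They affect two terms of $\Delta(z,P)$. Over all live children, the error is at most $4t^2\xi$.

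The total error is at most $2t(t^3/2+4t^2)\xi\le9t^4\xi=\epsilon/(2m)\le\epsilon\lambda_k/2$. □

### Algorithm

We use the following result (Chitnis et al. 2016; Lokshtanov, Saurabh, and Surianarayanan 2020, Lemma 2.1). For a set $W$ and integers $p,q\ge1$, one can construct in time $(p+q)^{O(p)}|W|^{O(1)}$ a *separating family* of subsets of $W$. For any disjoint $X,Y\subseteq W$ with $|X|\le p$ and $|Y|\le q$, some member contains $X$ and avoids $Y$.

**Theorem 3.** *Let $\alpha\ge1$ and $0<\epsilon<1$, and let $a_1,\dots,a_r$ be probability distributions on $V$, where $r\ge1$. In deterministic time*
$$(\alpha km/\epsilon)^{r(\alpha km)^{O(1)}}N^{O(1)}$$
*one can compute a list of $k$-partitions with the following property. For every $k$-partition $\mathcal U$ with $f_{\rm cut}(\mathcal U)\le\alpha\lambda_k$, some listed $\mathcal U'$ satisfies*
$$f_{\rm cut}(\mathcal U')\le(1+\epsilon)f_{\rm cut}(\mathcal U),\qquad|a_j(U_i')-a_j(U_i)|\le\epsilon\quad\text{for all }i,j.$$
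*With an extra factor $n^{O(k)}$ in the running time, one can also require $|U'_i|=|U_i|$ for all $i$.*

*Proof.* If a labeling $x$ induces the parts $U_i$, then
$$a_j(U_i)=[x(\text{root})=i]+\sum_{cz\text{ changed}}a_j(T_c)\big([x(c)=i]-[x(z)=i]\big),$$
where $c$ is the child of $z$. Round each $a_j(T_c)$ down to a multiple of $\epsilon/(2t)$. The rounded sums, for all $i$ and $j$, form the *mass vector*. For simple labelings, each entry has error at most $\epsilon/2$, and there are $(2t/\epsilon)^{O(kr)}$ possible vectors.

The *signature* of a simple labeling of $T_z$ consists of:

- its restriction to $R_z$;
- its number of changed edges;
- the set of labels that it gives to vertices;
- the mass vector of its changed edges.

Working upward, we store for each node $z$ and each signature a labeling of $T_z$ that minimizes the sum of the terms of $\tilde f$ at nodes of $T_z$. The signature and the terms at $z$ are determined by $x(z)$ and the signatures of the children. So it suffices to combine stored labelings. A child that is not live is labeled $x(z)$ throughout.

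At $z$, try every value of $x(z)$ and every member $A$ of a separating family on the children, with $p=t$ and $q=tb$. For any simple labeling, some $A$ contains $L_z$ and avoids the other neighbors of $L_z$ in $\Gamma_z$. Then $L_z$ is a union of components of $\Gamma_z[A]$.

Scan the components $P$ of $\Gamma_z[A]$ that have at most $t$ members, making either none or all of $P$ live. In the latter case, try all $(bk)^{O(t^2)}$ choices of the restrictions to the sets $R_c$, $c\in P$. Each choice fixes $\tilde\Delta(z,P)$. Then choose the remaining entries of the signatures one child at a time, subject to that child being live.

After each step, discard the choices with more than $t$ changes. Keep only the cheapest choice for each accumulated signature and number of live children. This number tells us at the end whether a child that is not live contributes the label $x(z)$.

Every candidate is evaluated correctly, because the chosen sets $P$ are exactly the components of its live children. The time per node is $(bk)^{O(t^2)}2^{O(k)}N^{O(1)}$ times the square of the number of mass vectors.

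At the root, list the stored labelings that use all $k$ labels on vertices. By Lemma 9, $\mathcal U$ extends to a simple labeling $x$. The stored labeling $x'$ with the same signature has $\tilde f(x')\le\tilde f(x)$. By Lemma 10,
$$f(x')\le f(x)+\epsilon\lambda_k\le(1+\epsilon)f(x).$$
The two labelings have the same root label and mass vector, which gives the bounds on $a_j$.

For exact sizes, add to the mass vector the $k$ unrounded sums for the counting measure. They take at most $(2tn+1)^k$ values. □

**Corollary 1.** *Suppose that (1) is feasible and $\theta\le\alpha\lambda_k$. In deterministic time $(\alpha km/\epsilon)^{(\alpha km)^{O(1)}}N^{O(1)}$, one can find a $k$-partition with $f_{\rm cut}\le(1+\epsilon)\theta$ whose $f_{\rm equal}$ value is at most $1+\epsilon$ times the optimum of (1).*

*Proof.* Apply Theorem 3 with the uniform distribution and accuracy $\epsilon'=\epsilon/(3k)$. Return the listed partition with the smallest $f_{\rm equal}$ among those with $f_{\rm cut}\le(1+\epsilon)\theta$. An optimal $\mathcal U$ has $f_{\rm equal}(\mathcal U)\ge n^2/k$, so
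$$\sum_i(|U_i|+\epsilon'n)^2=f_{\rm equal}(\mathcal U)+(2\epsilon'+k\epsilon'^2)n^2\le(1+\epsilon)f_{\rm equal}(\mathcal U).\qquad\square$$

Taking $a_j$ uniform on the $j$-th mode balances the modes separately. Taking $k=2$ with exact sizes gives a $(1+\epsilon)$-approximation of minimum bisection in time $F(\alpha,m,\epsilon)N^{O(1)}$, whenever the optimum is at most $\alpha$ times the minimum cut.

The error in the cut weight in Theorem 3 cannot be removed unless FPT $=$ W[1]. Indeed, the case $\alpha=1$ would then solve minimum $k$-way cut, which is W[1]-hard (Downey et al. 2003).

## 7 Conclusion

We showed that one tree approximates every cut within a factor that depends only on the ratio of that cut to the minimum. This gives an approximation scheme for the co-clustering problem of Hatano et al. in which $k$, $m$ and $\alpha$ no longer appear in the exponent of $n$. The dependence on these parameters is far too large for practical use.

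Two questions remain. The distortion in Theorem 2 is subpolynomial in $\alpha$, and we do not know whether it can be made polylogarithmic. Also, Theorem 2 is an existence result, and our polynomial-time construction achieves only the weaker bound of Theorem 1.
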